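\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf On the Stability of the Fisher Metric of\\ Conditional Probability Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the Riemannian metrics on polytopes of stochastic matrices, and on cones of positive matrices, that are approximately invariant under the homogeneous conditional embeddings of Mont\'ufar, Rauh and Ay. Suppose that the embeddings between matrices with at most $N\ge4$ columns change squared lengths by a factor of at most $e^\eps$. First, we show that for small $\eps$ the metric on the polytopes agrees, within a factor $e^{C\eps}$, with a product of Fisher metrics in which the probabilities carry a weight of logarithmic slope at most $C\eps/\log N$. The constant $C$ is absolute. For large $N$ and at most $(1-\delta)N$ columns, such a description holds up to $\eps=(1-\delta)\log N$. On the cones, the case $\eps=0$ determines all invariant metrics and corrects the known three-parameter formula. Second, we show that the bound $N\ge4$, the slope and the threshold $\log N$ are sharp. Third, we prove that the least distortion attainable under general conditional embeddings with at most $L$ rows is asymptotic to $L/(e\log L)$.
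\end{abstract}

\section{Introduction}

A gradient method on a set of probability distributions requires the choice of a Riemannian metric. The usual choice is the Fisher metric, which leads to the natural gradient~\cite{Amari} and, for stochastic matrices, to the natural policy gradient~\cite{Kakade}. It is justified by an invariance principle. Chentsov~\cite{Cencov} proved that a metric which is unaffected by splitting outcomes at random is a multiple of the Fisher metric. Campbell~\cite{Campbell} and Lebanon~\cite{Lebanon} treated positive measures and positive matrices. Mont\'ufar, Rauh and Ay~\cite{MRA} introduced embeddings that preserve stochasticity, and used them to single out a scaled product of Fisher metrics.

Chentsov's theorem has also been extended to infinite sample spaces~\cite{AJLS,BBM}, to tensors of higher order~\cite{SAJL} and to exponential families~\cite{Dowty}. Matsuzoe and Takatsu~\cite{MT} study a deformed class of embeddings. These characterizations assume exact invariance, for sample spaces or samples of unbounded size. Hence they give no information on a metric that is only nearly invariant, or that is defined only for a bounded number of outcomes. Stability questions of this kind have been studied for the functional equations of entropy~\cite{GM}, and Yamaguchi and Nozawa~\cite{YN} consider statistics that almost preserve the given Fisher metric. We are not aware of an earlier stability result in which the metric is the unknown.

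In the first part of this paper, we strengthen the characterization in~\cite{MRA} by relaxing both assumptions. The embeddings may distort the metric by a factor $e^\eps$, and the matrices have at most $N$ columns. On the polytopes, we find that there is essentially one way to deviate from the Fisher metric: the term $v^2/x$ that belongs to a probability $x$ can be multiplied by a weight $w(x)$, which changes by a factor $e^{O(\eps)}$ when $x$ changes by a factor $N$. Our estimates do not depend on the size of the matrices or on the distance to the boundary. They have a counterpart on the cones of positive matrices, where already the case $\eps=0$ differs from the formula in~\cite{MRA}.

In the second part, we show that the restrictions in this result are necessary. In particular, a new kind of metric, involving the differential of the entropy, is possible at $\eps=\log N$.

In the third part, we admit embeddings that copy different rows a different number of times. No metric is invariant under all of them~\cite{MRA}. We determine asymptotically how close to invariance a metric can come.

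Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:known} reviews the exact characterizations. Section~\ref{sec:main} states the stability theorem and its consequences. Section~\ref{sec:examples} contains the examples, Section~\ref{sec:general} treats general embeddings, and Section~\ref{sec:conclusions} concludes. The stability theorem is proved in Appendices~\ref{app:step}--\ref{app:proof}.

\section{Preliminaries}\label{sec:prelim}

Let $[m]=\{1,\dots,m\}$. For $k\ge1$ and $m\ge2$, we write $\R_+^{k\times m}$ for the cone of strictly positive matrices and $(\Delta_{m-1}^k)^\circ$ for the open polytope of those whose rows sum to one. On the cone we use the coordinates
\[
r_a=\sum_bM_{ab},\qquad K_{ab}=M_{ab}/r_a .
\]
A tangent vector $u$ at $M$ then corresponds to a pair $(t,v)$, where $u_{ab}=t_aK_{ab}+r_av_{ab}$ and $\sum_bv_{ab}=0$. The \emph{mass distribution} of $M$ is the probability measure $\mu=\frac1k\sum_a\delta_{r_a}$ on $\R_+$. On the polytope, $\mu=\delta_1$ and $t=0$.

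We abbreviate $g(u,u)$ by $g(u)$. Riemannian metrics need only be continuous. For non-negative numbers or quadratic forms, $X\approx_\eta Y$ means $e^{-\eta}Y\le X\le e^\eta Y$. For metrics, this is required at every point. By polarization,
\begin{equation}\label{eq:polar}
g\approx_\eta g'\quad\Longrightarrow\quad |g(u,u')-g'(u,u')|\le(e^\eta-1)\sqrt{g(u)g(u')}.
\end{equation}

A \emph{stochastic partition matrix} is a row-stochastic matrix with exactly one positive entry in each column.

\begin{definition}[\cite{MRA}]
Let $\pi\colon[l]\to[k]$ be surjective, and let $Q^{(1)},\dots,Q^{(k)}$ be $m\times n$ stochastic partition matrices. The map $f\colon\R_+^{k\times m}\to\R_+^{l\times n}$ with rows
\[
f(M)_i=M_{\pi(i)}\,Q^{(\pi(i))},\qquad i\in[l],
\]
is a \emph{conditional embedding}. It is \emph{homogeneous} if all fibres of $\pi$ have the same cardinality.
\end{definition}

Conditional embeddings map polytopes to polytopes, and the homogeneous ones preserve $\mu$. For $k=l=1$, they are the Markov maps $p\mapsto pQ$.

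\section{The Results of Chentsov and of Mont\'ufar, Rauh and Ay}\label{sec:known}

We recall the exact characterizations for comparison. Our proofs do not depend on them.

\begin{theorem}[Chentsov~\cite{Cencov}]
Let $g^{(m)}$ be a Riemannian metric on $\Delta_{m-1}^\circ$ for each $m\ge2$. All Markov maps are isometries if and only if there is a constant $c>0$ with $g_p^{(m)}(v)=c\sum_iv_i^2/p_i$ for all $m$.
\end{theorem}

The main result of Mont\'ufar, Rauh and Ay~\cite[Theorem~11]{MRA} concerns metrics on all the cones $\R_+^{k\times m}$. It asserts that invariance under the homogeneous conditional embeddings forces
\begin{equation}\label{eq:MRA}
g_M(u)=\frac{A}{k^2}\Big(\sum_at_a\Big)^2+\frac Bk\sum_at_a^2+\frac{C\,|M|}{k^2}\sum_{a,b}\frac{u_{ab}^2}{M_{ab}},\qquad |M|=\sum_{a,b}M_{ab},
\end{equation}
with constants $A,B,C$. On the polytopes, this restricts to a multiple of
\begin{equation}\label{eq:F}
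F_K(v)=\frac1k\sum_{a,b}\frac{v_{ab}^2}{K_{ab}}.
\end{equation}
They also show that no family of metrics is invariant under all conditional embeddings~\cite[Theorem~12]{MRA}.

\begin{remark}\label{rem:correction}
The conclusion for the polytopes is correct, but the list~\eqref{eq:MRA} is incomplete on the cones. For example, $\frac1k\sum_{a,b}u_{ab}^2/M_{ab}$ is invariant. Its coefficients are homogeneous of degree $-1$ in $M$, whereas those of~\eqref{eq:MRA} have degree zero. The proof in~\cite{MRA} treats matrices with equal row sums and omits the dependence on this sum. Corollary~\ref{cor:exact} gives the full list.
\end{remark}

The classical proofs map a rational point to a uniform point, where symmetry determines the metric. On the polytopes, if all sizes are available, this can be adapted to approximate invariance by averaging inner products over permutations, as in the unitarization of bounded representations~\cite{Dixmier}. With at most $N$ columns, only finitely many points of each polytope can be mapped to a uniform point, and a different argument is needed.

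\section{Stable Metric Characterizations for Conditional Polytopes}\label{sec:main}

\subsection{Almost Invariant Metrics}

We consider families $g=\{g^{(k,m)}\colon k\ge1,\ 2\le m\le N\}$ of fields of inner products, either all on the cones or all on the polytopes.

\begin{definition}
The family $g$ is \emph{$\eps$-invariant} if $f^*g^{(l,n)}\approx_\eps g^{(k,m)}$ for every homogeneous conditional embedding $f$ with $m\le n\le N$.
\end{definition}

A \emph{weight} is a smooth function $w\colon(0,1]\to\R_+$. Its \emph{slope} is $\sup_x|xw'(x)/w(x)|$.

\begin{definition}
A \emph{model family} of slope at most $\sigma$ on the polytopes is given by
\begin{equation}\label{eq:Gw}
G^w_K(v)=\frac1k\sum_{a,b}w(K_{ab})\frac{v_{ab}^2}{K_{ab}},
\end{equation}
where $w$ is a weight of slope at most $\sigma$. On the cones, it is given by
\begin{equation}\label{eq:G}
G_M(u)=\frac1{k^2}\sum_{a,c}A_\mu(r_a,r_c)\,t_at_c+\frac1k\sum_aB_\mu(r_a)\,t_a^2+\frac1k\sum_{a,b}w_{\mu,r_a}(K_{ab})\frac{v_{ab}^2}{K_{ab}}.
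\end{equation}
Here, for each mass distribution $\mu$, the $w_{\mu,\rho}$ with $\rho\in\supp\mu$ are weights of slope at most $\sigma$, the function $B_\mu$ on $\supp\mu$ is positive, and $A_\mu$ is a symmetric function on $(\supp\mu)^2$ such that
\[
\iint A_\mu(\rho,\rho')\tau(\rho)\tau(\rho')\,d\mu(\rho)\,d\mu(\rho')+\int B_\mu\tau^2\,d\mu>0\quad\text{for all non-zero }\tau\colon\supp\mu\to\R .
\]
No regularity in $\mu$ is required.
\end{definition}

Write $t_a=\bar t(r_a)+t^\circ_a$, where $\bar t(\rho)$ is the mean of $t$ over the rows with sum $\rho$. The first two terms of~\eqref{eq:G} equal the last display at $\tau=\bar t$, plus $\frac1k\sum_aB_\mu(r_a)(t_a^\circ)^2$. Hence $G$ is positive definite.

Let $w$ have slope at most $\sigma\le1$, and put $\psi(x)=xw(x)$. Then $\lambda^{1+\sigma}\le\psi(\lambda x)/\psi(x)\le\lambda^{1-\sigma}$ for $0<\lambda\le1$. In particular, $\psi$ is non-decreasing, and Jensen's inequality gives
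\begin{equation}\label{eq:split}
n^{-\sigma}\psi(x)\le\sum_{j=1}^n\psi(x_j)\le n^\sigma\psi(x)\qquad\text{whenever }x=x_1+\dots+x_n\le1 .
\end{equation}

\subsection{Stability Characterization}

Our main result says that the model families account for all almost invariant metrics.

\begin{theorem}\label{thm:main}
There are absolute constants $\eps_0,C>0$, and for each $\delta\in(0,\frac12)$ constants $N_\delta,C_\delta$, for which the following holds, both on the polytopes and on the cones.
\begin{itemize}
\item[(i)] Let $N\ge4$ and $0\le\eps\le\eps_0$. For every $\eps$-invariant family $g$ of Riemannian metrics, there is a model family $G$ of slope at most $C\eps/\log N$ with
\[
g^{(k,m)}\approx_{C\eps}G^{(k,m)}\qquad\text{for all $k\ge1$ and $m\le N$}.
\]
\item[(ii)] Let $N\ge N_\delta$ and $0\le\eps\le(1-\delta)\log N$. For every $\eps$-invariant family $g$ of Riemannian metrics, there is a model family $G$ of slope at most $(1+\delta)\eps/\log N$ with
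\[
g^{(k,m)}\approx_{C_\delta\eps}G^{(k,m)}\qquad\text{for all $k\ge1$ and $m\le(1-\delta)N$}.
\]
\item[(iii)] Conversely, if $G$ is a model family of slope at most $\sigma\le1$, then every family $g$ with $g\approx_\eta G$ is $(\sigma\log N+2\eta)$-invariant.
\end{itemize}
\end{theorem}

The proof is given in the appendix. Its central step writes a tangent vector as the sum of an antisymmetric part, whose length is known by symmetry, and a shorter remainder. The remainder needs no more outcomes than the original vector, so the step can be repeated indefinitely with $N$ columns. Summing errors along repeated doublings is an idea of Hyers~\cite{Hyers} and Rassias~\cite{Rassias}.

On the polytopes, part~(i) compares $g$ directly with~\eqref{eq:F}. There is a single constant $c=w(1)$ such that
\[
g_K\approx_\eta cF_K,\qquad \eta=C\eps\Big(1+\frac{\log(1/\min_{a,b}K_{ab})}{\log N}\Big).
\]
An $\eps$-invariant family defined only for $k=1$ extends to an $\eps$-invariant family for all $k$ by
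\begin{equation}\label{eq:extend}
g^{(k,m)}_M(u)=\frac1k\sum_ag^{(1,m)}_{M_a}(u_a).
\end{equation}
Thus Theorem~\ref{thm:main} also contains stable versions of the theorems of Chentsov and Campbell.

Taking $\eps=0$ in (i) and $\sigma=\eta=0$ in (iii) gives the exact classification.

\begin{corollary}\label{cor:exact}
Let $N\ge4$. A family of Riemannian metrics on the cones is invariant under the homogeneous conditional embeddings if and only if it has the form~\eqref{eq:G} with constant weights $w_{\mu,\rho}\equiv C_\mu(\rho)>0$. On the polytopes, the invariant families are the positive multiples of $F$.
\end{corollary}

Formula~\eqref{eq:MRA} is the special case $A_\mu=A$, $B_\mu(\rho)=B+C\bar r/\rho$ and $C_\mu(\rho)=C\bar r\rho$, where $\bar r$ is the mean of $\mu$.

If the number of columns is unbounded, then the distortion may be arbitrarily large.

\begin{corollary}\label{cor:infinite}
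Let $\eps\ge0$, and let $g^{(k,m)}$, $k\ge1$, $m\ge2$, be Riemannian metrics that are $\eps$-invariant for every $N$. Then $g\approx_{C\eps}G$ for a model family $G$ of slope zero, where $C$ is an absolute constant. On the polytopes, $G$ is a multiple of $F$.
\end{corollary}

\begin{proof}
Apply part~(ii) with $\delta=1/4$ and let $N\to\infty$. Fix $\mu$, and fix a matrix with two equal columns and mass distribution $\mu$ in which every row sum occurs at least twice. At this matrix, the model forms range in a compact set of positive definite forms, and they determine $A_\mu$, $B_\mu$ and $w_{\mu,\rho}(1/2)$ linearly. So these data converge along a subsequence to data satisfying the positivity conditions. Since the slopes tend to zero, the weights converge pointwise to constants. The comparison with $g$ passes to the limit at every matrix with mass distribution $\mu$.
\end{proof}

\section{Sharpness of the Characterization}\label{sec:examples}

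By~\eqref{eq:extend}, it suffices to give examples on the simplices $\Delta_{m-1}^\circ$. We write $|\cdot|$ for the Euclidean norm. A weight can be read off from its metric, because
\begin{equation}\label{eq:read}
G^w_{(x,x,1-2x)}(1,-1,0)=2w(x)/x,\qquad 0<x<1/2 .
\end{equation}

\subsection{The Slope and the Error}

Let $\sigma=\eps/\log N\le1$. The family with weight $x^\sigma$ is $\eps$-invariant by Theorem~\ref{thm:main}(iii). If $G^w$ is within a bounded factor of it, then $w(x)/x^\sigma$ is bounded above and below near zero, by~\eqref{eq:read}. So $w$ has slope at least $\sigma$. Therefore, the weights cannot be omitted, and the slope in part~(ii) is optimal up to the factor $1+\delta$.

Next, multiply the Fisher metric by $e^\eps$ for $m=2$ only. This family is $\eps$-invariant. Comparing the point $(\frac12,\frac12)$ with the limit $x\to\frac12$ in~\eqref{eq:read} shows that $g\approx_\eta G^w$ requires $\eta\ge\eps/2$. So the error has the optimal order.

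\subsection{Three Columns}

Let $N=3$. Divide the circle $\R/\mathbb Z$ into arcs of lengths $p_j$, let $s$ equal $v_j/p_j$ on the $j$-th arc, and put
\[
g_p(v)=\Big|\int_0^1s(x)e^{2\pi ix}\,dx\Big|^2 .
\]
Any two arrangements of at most three labelled arcs differ by a rotation or reflection, so $g$ is exactly invariant. The integral is $(2\pi i)^{-1}\sum_js_j\xi_j$, where the $\xi_j$ are the chords of the arcs. The only real linear relation among the chords is $\sum_j\xi_j=0$. Since $s$ has mean zero, $g$ is positive definite. For $m=2$, its ratio to the Fisher metric is $\sin^2(\pi p_1)/(\pi^2p_1p_2)$, which is not constant. Hence part~(i) fails for $N=3$.

\subsection{The Threshold $\log N$}

The next example is modelled on the use of $x\log x$ in the twisted sums of Ribe~\cite{Ribe} and of Kalton and Peck~\cite{KP}.

\begin{proposition}
For every $N\ge3$, there is a $(\log N)$-invariant family that is not within a bounded factor of any $G^w$ on $\Delta_2^\circ$.
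\end{proposition}

\begin{proof}
Let $g_p(v)=|v|^2+\lambda(\sum_iv_i\log p_i)^2$ with $\lambda>0$. A Markov map multiplies $|v|^2$ by a factor in $[\frac1{N-1},1]$. It changes $\sum_iv_i\log p_i$ by $\sum_{i,j}v_iQ_{ij}\log Q_{ij}$, whose modulus is at most $\sqrt N\log N\,|v|$. With $\gamma=\sqrt{\lambda N}\log N$, the triangle inequality gives
\[
\big((N-1)^{-1/2}-\gamma\big)\sqrt g\le\sqrt{f^*g}\le(1+\gamma)\sqrt g .
\]
So $g$ is $(\log N)$-invariant for small $\lambda$. If $G^w$ is within a bounded factor of $g$, then $w(x)/x$ is bounded on $(0,\frac12)$ by~\eqref{eq:read}. At $p=(x,\frac{1-x}2,\frac{1-x}2)$ and $v=(1,-1,0)$, the value $G^w_p(v)$ is then bounded as $x\to0$, whereas $g_p(v)\to\infty$.
\end{proof}

\subsection{The Largest Number of Columns}

Finally, the range $m\le(1-\delta)N$ in part~(ii) cannot be replaced by $m\le N$.

\begin{proposition}
For every $N\ge3$, there is a $6$-invariant family $g$ such that $g\approx_\eta G^w$ for all $m\le N$ implies $e^{2\eta}\ge(N-1)/3$.
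\end{proposition}

\begin{proof}
Choose $R>0$ with $(1-e^{-R/2})^{-2}\le1+1/N$, and a smooth function $\zeta\colon\R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $(-2,2)$. Put
\[
\ell_i=\frac{\log p_i}R,\qquad\alpha_i(p)=\prod_{j\ne i}\zeta(\ell_i-\ell_j),\qquad y_i=\frac{v_i}{\sqrt{p_i}},\qquad g_p(v)=|y|^2-\frac{(\alpha\cdot y)^2}{N+2}.
\]
Then $(N+2)g_p(v)=(N+2-|\alpha|^2)|y|^2+|\alpha\wedge y|^2$. The pull-back through an $m\times n$ Markov map $Q$ has the same form, with $\beta_i=\sum_j\alpha_j(pQ)\sqrt{Q_{ij}}$ in place of $\alpha_i$. The entries $Q_{ij}$ that contribute to $\beta_i$ differ pairwise by factors of at least $e^R$. Hence $\beta_i^2\le1+1/N$, and both $N+2-|\alpha|^2$ and $N+2-|\beta|^2$ exceed $N-m$.

At most $n-m$ entries of $p$ are split, into at most $2(n-m)$ new entries. If $p_i$ is not split and $\alpha_i\ne\beta_i$, then $\ell_i$ is at distance less than two from the $\ell$-value of a split or new entry, and at distance more than one from that of every other unsplit entry. So $\alpha$ and $\beta$ differ in at most $13(n-m)$ coordinates. It follows that $|\alpha-\beta|^2$ and $\big||\alpha|^2-|\beta|^2\big|$ are at most $52(N-m)$. Using $|\beta\wedge y|^2\le2|\alpha\wedge y|^2+2|\alpha-\beta|^2|y|^2$, we obtain $f^*g\le157g$. Symmetrically, $g\le157f^*g$, and $157<e^6$.

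At the vector in~\eqref{eq:read}, $g$ equals $2/x$. So $g\approx_\eta G^w$ implies $w\ge e^{-\eta}$ on $(0,\frac12)$. Now take $m=N$ and let $p_1\to1$, keeping the $\ell_i$ at mutual distance at least two. Let $y_i=1$ for $i\ge2$, which forces $y_1\to0$. Then $g_p(v)\to3(N-1)/(N+2)<3$, while $G^w_p(v)\ge e^{-\eta}(N-1)$.
\end{proof}

\section{Distortion under General Conditional Embeddings}\label{sec:general}

We now drop homogeneity. Let $D_L$ be the infimum of all $D$ for which some family of Riemannian metrics on $(\Delta_{m-1}^k)^\circ$, $k\le L$, $m\ge2$, satisfies $D^{-1}g\le f^*g\le Dg$ for every conditional embedding $f$ between these polytopes. For the metric $F$, the distortion has order $L$. The following quantitative form of~\cite[Theorem~12]{MRA} shows that exactly a logarithmic factor can be gained.

\begin{theorem}\label{thm:general}
As $L\to\infty$, we have $D_L=(1+o(1))\,\dfrac{L}{e\log L}$.
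\end{theorem}

\begin{proof}
For the upper bound, take $g_K(v)=e^{-\lambda k}\sum_{a,b}v_{ab}^2/K_{ab}$ with $\lambda=L^{-1}\log(L/\log^2L)$. An embedding with $l=k+j$ makes between $1$ and $j+1$ copies of each row. So $f^*g/g$ is at least $e^{-\lambda L}=(\log^2L)/L$ and at most $(j+1)e^{-\lambda j}\le e^{\lambda-1}/\lambda=(1+o(1))L/(e\log L)$.

For the lower bound, we may assume $D\le L/\log L$. Composing a conditional embedding with row permutations gives another one. Hence we may average each metric over the row permutations without increasing $D$. At the uniform $k\times2$ matrix, let $e_a$ be the tangent vector with $(1,-1)$ in row $a$ and zeros elsewhere, and put $b_k=g(e_a)$. Since $g(\sum_ae_a)>0$, we have $g(e_a,e_c)\ge-b_k/(k-1)$ for $a\ne c$. Making $j+1$ copies of the first row, or leaving the first row single, gives respectively
\[
(j+1)\Big(1-\frac j{k+j-1}\Big)b_{k+j}\le Db_k,\qquad b_l\ge b_k/D\quad(2\le k\le l\le L).
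\]
Let $j=\lceil eD\rceil$ and $k_1=\lceil L/\sqrt{\log L}\rceil$. The first inequality gives $b_{k+j}\le e^{-1+o(1)}b_k$, uniformly for $k_1\le k\le L-j$. We apply it $\lfloor(L-k_1)/j\rfloor$ times and compare with the second inequality. This yields $\log D\ge(1-o(1))L/j$, and hence $eD+1\ge(1-o(1))L/\log L$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The invariance argument for the scaled product of Fisher metrics tolerates errors and needs only four outcomes. For small $\eps$, an $\eps$-invariant metric has relative distance $O(\eps)$ from a multiple of $F$ at all stochastic matrices whose entries are bounded below by a fixed power of $1/N$. Closer to the boundary, the two can drift apart, but only through a scalar weight on the probabilities. For $m\le(1-\delta)N$, this description remains valid for distortions up to $N^{1-\delta}$, and it breaks down at distortion $N$.

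On the cones, the invariance principle is much less selective, since the coefficients can depend on the whole distribution of the row sums. For $\eps>0$, we make no claim that the comparison family can be chosen continuous in these sums. We have also not tried to optimize the constants $\eps_0$, $C$ and $C_\delta$.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand\theequation{A\arabic{equation}}
\renewcommand\thesubsection{\Alph{subsection}}

Throughout, $g$ is an $\eps$-invariant family of Riemannian metrics. We distinguish small and large distortion:
\begin{itemize}
\item[(S)] $N\ge4$ and $\eps\le\eps_0$;
\item[(L)] $N\ge N_\delta$ and $\eps_0<\eps\le(1-\delta)\log N$.
\end{itemize}
The letter $C$ denotes constants that may change from line to line. In case~(S), they are absolute and independent of the choice of $\eps_0\le1$, which is decreased finitely many times. In case~(L), they may depend on $\delta$, and $N_\delta$ is increased finitely many times. We write $X\asymp Y$ for $X\approx_{C\eps}Y$, and $X\lesssim Y$ for $X\le e^{C\eps}Y$. Constant factors can be absorbed into these symbols in case~(L), but not in case~(S).

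The conditional embeddings of a space into itself form a finite group, generated by the row permutations and the permutations within each row. Let $\bar g$ be the average of $g$ over this group. Then $\bar g\approx_\eps g$, so $\bar g$ is $3\eps$-invariant. If $f$ is an embedding with $l=k$, then so is $\gamma'f\gamma^{-1}$ for all group elements $\gamma,\gamma'$. Thus $(\gamma'f)^*g\approx_\eps\gamma^*g$, and averaging gives $f^*\bar g\approx_\eps\bar g$. We replace $g$ by $\bar g$. From now on, permutations are isometries, embeddings with $l=k$ have distortion at most $e^\eps$, and all homogeneous embeddings have distortion at most $e^{3\eps}$.

\subsection{Tangent Vectors as Step Functions}\label{app:step}

Until Appendix~\ref{app:proof}, we fix $k$ and the row sums $r$. All subsets of $[0,1)$ are finite unions of intervals $[x,y)$, and $|I|$ is the length of $I$.

A \emph{vector} is a pair $z=(t,s)$, where $t\in\R^k$ and $s=(s_1,\dots,s_k)$ consists of step functions on $[0,1)$ with integral zero. For polytopes, $t=0$. We identify $t$ with $(t,0)$ and $s$ with $(0,s)$. The \emph{size} of $z$ is the largest number of values taken by one of the $s_a$. Two vectors are \emph{equivalent} if they have the same $t$ and their functions have the same distribution in each row.

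A \emph{frame} $\Pc$ of size $m$, where $2\le m\le N$, consists of a partition of $[0,1)$ into non-empty atoms $P_{a1},\dots,P_{am}$ for each row $a$. Any $k$ partitions with at most $N$ atoms each can be refined to a frame. Let $V_\Pc$ be the space of vectors for which $s_a$ has a constant value $s_{ab}$ on each $P_{ab}$. The formulas $K_{ab}=|P_{ab}|$ and $v_{ab}=K_{ab}s_{ab}$ identify $V_\Pc$ with the tangent space at $(r,K)$. We denote the resulting inner product by $g_\Pc$. If $\Pc'$ refines $\Pc$, then the inclusion $V_\Pc\subseteq V_{\Pc'}$ is the differential of an embedding with $l=k$. Hence $g_{\Pc'}\approx_\eps g_\Pc$ on $V_\Pc$.

For $z$ of size at most $N$, let $q(z)$ be the infimum of $g_\Pc(z')$ over all $z'$ equivalent to $z$ and all frames with $z'\in V_\Pc$.

\begin{lemma}\label{lem:law}
Let $0<\eta\le1/4$. If $z\in V_\Pc$ has size at most $(1-\eta)N$, then
\[
q(z)\le g_\Pc(z)\le e^{2\lceil1/\eta\rceil\eps}q(z).
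\]
\end{lemma}

\begin{proof}
Let $z'\in V_{\Pc'}$ be equivalent to $z$. Rearranging the atoms does not change $g_\Pc(z)$ or $g_{\Pc'}(z')$. So we may assume that $z=z'$, that each $s_a$ is non-decreasing, and that all atoms are intervals. The two frames are then given by sets $X_a$ and $X'_a$ of cut points, both containing the jumps of $s_a$. Let $m$ be the maximum of $2$ and the size of $z$. After one coarsening of each frame, all these sets have $m-1$ elements.

Now add to each $X_a$ exactly $N-m$ points: as many as possible from $X'_a\setminus X_a$, and auxiliary points if these run out. Then return to $m-1$ points by deleting the auxiliary points and points of $X_a\setminus X'_a$. No jump is deleted. We reach $\Pc'$ after at most $\lceil(m-1)/(N-m)\rceil\le\lceil1/\eta\rceil-1$ such rounds. In total, there are at most $2\lceil1/\eta\rceil$ refinements and coarsenings.
\end{proof}

We call a vector \emph{admissible} if its size is at most $3N/4$ in case~(S), or at most $(1-\delta/2)N$ in case~(L). For such vectors, $g_\Pc(z)\asymp q(z)$. Vectors of size at most three are always admissible, and for them the factor in Lemma~\ref{lem:law} can be taken to be $e^{8\eps}$.

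A \emph{Haar vector} of width $x$ in row $a$ is $\chi=\one_I-\one_{I'}$, placed in row $a$, where $I$ and $I'$ are disjoint sets of length $x\le1/2$. We put $h_a(x)=q(\chi)/2>0$.

\begin{lemma}\label{lem:signs}
Let $\chi_i\in V_\Pc$ be Haar vectors of widths $x_i$ in rows $a_i$, with disjoint supports within each row. Let $\xi\in V_\Pc$ be constant on the support of each $\chi_i$ in row $a_i$. If $\xi$ and $z=\xi+\sum_i\lambda_i\chi_i$ are admissible, then
\[
q(z)\asymp q(\xi)+2\sum_i\lambda_i^2h_{a_i}(x_i).
\]
\end{lemma}

\begin{proof}
All vectors $\xi+\sum_i\pm\lambda_i\chi_i$ are equivalent. The average of $g_\Pc$ over the choices of signs is $g_\Pc(\xi)+\sum_i\lambda_i^2g_\Pc(\chi_i)$. Now apply Lemma~\ref{lem:law}.
\end{proof}

Let $\bar\one_I=\one_I-|I|$, and let $\phi_a(x)$ be the value of $q$ at $\bar\one_I$, placed in row $a$, where $|I|=x\in[0,1]$. Note that $\phi_a(1-x)=\phi_a(x)$.

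\begin{lemma}\label{lem:bounded}
The functions $\phi_a$ are bounded. There is a finite number $\Omega$, depending on $g$, $k$, $r$ and $N$, such that $q(s)\le\Omega\|s\|_\infty^2$ for all $s$ of size at most $N$.
\end{lemma}

\begin{proof}
The continuity of $g^{(k,2)}$ bounds $\phi_a$ on $[\frac13,\frac23]$. If $|I|<\frac13$, write $\bar\one_I=\bar\one_{I\cup I'}-\bar\one_{I'}$ with $I'$ disjoint from $I$ and $|I'|=\frac13$, and use the triangle inequality in a frame of size three. Symmetry covers $|I|>\frac23$. The second claim follows from $s_a=\sum_bs_{ab}\bar\one_{P_{ab}}$, the triangle inequality and Lemma~\ref{lem:law}.
\end{proof}

\subsection{Construction of the Weights}\label{app:weights}

We fix a row, omit its index, and put $\omega(x)=\log(h(x)/x)$.

\begin{lemma}\label{lem:local}
If $x/2\le y\le x\le1/2$, then $|\omega(x)-\omega(y)|\le C\eps$.
\end{lemma}

\begin{proof}
In case~(L), Lemma~\ref{lem:signs} gives $h(y+y')\asymp h(y)+h(y')$. Hence $h(x)\asymp2h(x/2)$ and $h(x/2)\lesssim h(y)\lesssim h(x)$, which suffices.

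In case~(S), we use at most four atoms. For $x\le1/2$, let $\Phi(x)=\sup_{y\le x}\phi(y)$. By the triangle inequality, $\phi\le C\Phi(x)$ on $[0,\min(3x,1)]$ and $h\le C\Phi(x)$ on $(0,x]$. The parallelogram law gives
\begin{equation}\label{eq:para}
4\phi(y)\asymp2h(y)+\phi(2y).
\end{equation}
Put $\beta(y,y')=\frac12(\phi(y+y')-\phi(y)-\phi(y'))$. If $I,I'$ are disjoint, with lengths $y,y'$ and $y+y'\le3x$, then $g_\Pc(\bar\one_I,\bar\one_{I'})=\beta(y,y')+O(\eps\Phi(x))$ in every frame containing both vectors. Bilinearity, applied to three disjoint sets, gives
\[
\beta(y+y',y'')=\beta(y,y'')+\beta(y',y'')+O(\eps\Phi(x))
\]
for $y,y',y''\le x$ with $y+y'+y''\le1$. By~\eqref{eq:para}, $h(y)=\phi(y)-\beta(y,y)+O(\eps\Phi(x))$ for $y\le x$. Expanding $\beta(y+y',y+y')$, we obtain
\[
h(y+y')=h(y)+h(y')+O(\eps\Phi(x)),\qquad y+y'\le x .
\]
The bounded function $E(y)=h(y)-yh(x)/x$ on $(0,x]$ satisfies the same relation, and $E(x)=0$. Thus, up to errors $O(\eps\Phi(x))$, we have $E(y)=E(2y)/2$ for $y\le x/2$ and $E(y)=-E(x-y)$ for $x/2<y<x$. So $\sup|E|\le\frac12\sup|E|+C\eps\Phi(x)$; that is,
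\begin{equation}\label{eq:hyers}
|h(y)-yh(x)/x|\le C\eps\Phi(x),\qquad0<y\le x .
\end{equation}

We claim that $\Phi(x)\le2h(x)$ for $x=2^{-j}$, $j\ge1$. Since $\Phi(\frac12)=\sup\phi$, Equations~\eqref{eq:para} and~\eqref{eq:hyers} give $4\Phi(\frac12)\le(2+C\eps)h(\frac12)+(1+C\eps)\Phi(\frac12)$. This proves the claim for $j=1$. If it holds for $x$, the same equations give
\[
4\Phi(x/2)\le(3+C\eps)h(x),\qquad2h(x/2)\ge(1-C\eps)h(x),
\]
so it holds for $x/2$. Now~\eqref{eq:hyers} shows that $\omega$ varies by at most $C\eps$ on each interval $[2^{-j-1},2^{-j}]$.
\end{proof}

\begin{lemma}\label{lem:weight}
In case~(S), there is a weight $w$ of slope at most $C\eps/\log N$ with
\begin{equation}\label{eq:w}
|\log w(x)-\omega(\min(x,\tfrac12))|\le C\eps,\qquad0<x\le1 .
\end{equation}
If $N\ge N_\delta$, then in both cases there is a weight of slope at most $(1+\delta)\eps/\log N$ that satisfies~\eqref{eq:w} with a constant depending on $\delta$.
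\end{lemma}

\begin{proof}
We first show that for integers $n,T\ge1$ with $3+2T(n-1)\le N$,
\begin{equation}\label{eq:chain}
|\omega(x)-\omega(x/n^T)|\le(T+8)\eps .
\end{equation}
Start with a frame $\Pc_0$ of size at most three that has two atoms $I_0,I_0'$ of length $x$. To obtain $\Pc_{j+1}$, split $I_j$ and $I'_j$ into $n$ equal parts each, and refine the other rows to the same number of atoms. Let $I_{j+1},I'_{j+1}$ be two of the $2n$ parts. On the functions of integral zero that are supported on these parts, $g_{\Pc_{j+1}}$ is invariant under all permutations of the parts. It is therefore a multiple of $\int s^2$. With $\chi_j=\one_{I_j}-\one_{I'_j}$, it follows that
\[
\frac{g_{\Pc_{j+1}}(\chi_{j+1})}{\int\chi_{j+1}^2}=\frac{g_{\Pc_{j+1}}(\chi_j)}{\int\chi_j^2}\approx_\eps\frac{g_{\Pc_j}(\chi_j)}{\int\chi_j^2}.
\]
By Lemma~\ref{lem:law}, the logarithm of the last quotient lies between $\omega(x/n^j)$ and $\omega(x/n^j)+8\eps$. This proves~\eqref{eq:chain}.

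Every ratio in $[1,N]$ is within a factor four of a positive integer $n\le(N-1)/2$ not exceeding it. So Lemma~\ref{lem:local} and~\eqref{eq:chain} with $T=1$ imply
\begin{equation}\label{eq:coarse}
|\omega(x)-\omega(y)|\le C\eps\Big(1+\frac{|\log(x/y)|}{\log N}\Big).
\end{equation}
Interpolate $\omega$ linearly in $\log x$ between the nodes $\frac12R^{-j}$, $j\ge0$, and extend the result by a constant for $x\ge\frac12$. For the first claim, take $R=N$. By~\eqref{eq:coarse}, the interpolant has Lipschitz constant at most $C\eps/\log N$. For the second claim, take $T=\lceil16/\delta\rceil$, $n=\lfloor N/(2T)\rfloor$ and $R=n^T$. By~\eqref{eq:chain}, the Lipschitz constant is at most $(1+\delta/2)\eps/\log n\le(1+\delta)\eps/\log N$ for large $N$. In both cases, \eqref{eq:coarse} bounds the interpolation error by $C\eps$. Convolution in $\log x$ with a smooth probability density supported in $[-1,1]$ gives $\log w$.
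\end{proof}

\subsection{Comparison for Fixed Row Sums}\label{app:fold}

Let $w_a$ be the first weight of Lemma~\ref{lem:weight} in case~(S), and the second in case~(L). Let $\sigma$ be the stated bound on the slope, and put $\psi_a(x)=xw_a(x)$ and $\theta=2^{(\sigma-1)/2}$. We have $\sigma\le\frac12$ in case~(S) and $\sigma\le1-\delta^2$ in case~(L). Therefore,
\[
h_a\asymp\psi_a\ \text{ on }(0,\tfrac12],\qquad N^\sigma\le e^{C\eps},\qquad\tfrac12\le\theta\le1-1/C .
\]
Let $H(t)$ be the value of $g$ at $t$ in the frame that cuts each row into two halves, and define
\[
W_\Pc(t,s)=H(t)+\sum_{a,b}\psi_a(|P_{ab}|)\,s_{ab}^2=H(t)+\sum_{a,b}w_a(K_{ab})\frac{v_{ab}^2}{K_{ab}}.
\]

\begin{proposition}\label{prop:core}
We have $g_\Pc\asymp W_\Pc$ for every frame in case~(S), and for every frame of size at most $(1-\delta)N$ in case~(L).
\end{proposition}

Let $W(z)$ be given by the same formula as $W_\Pc(z)$, with the level sets of the $s_a$ as atoms. Then $W$ is constant on equivalence classes, and $W_\Pc(z)\asymp W(z)$ by~\eqref{eq:split}. Consequently, Lemma~\ref{lem:signs} also holds for $W$, with the same proof. We need three constructions.

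\medskip\noindent\emph{Dipoles.}
A \emph{dipole} in row $a$ with \emph{cell} $Z$ is a function $\lambda(\one_I-\frac{|I|}{|Z|}\one_Z)$, where $\lambda\ne0$, $I\subset Z$ and $0<|I|\le|Z|/2$. Its \emph{energy} is $\lambda^2\psi_a(|I|)$. For $d<N$, a \emph{$d$-system} is a vector $s$ written as a sum of dipoles, with at most $d$ dipoles and disjoint cells in each row. Its total energy is denoted by $S(s)$.

Every $s$ of size at most $d+1$ is a $d$-system. Indeed, take a positive and a negative level set of $s_a$, and shrink one of them until the two integrals cancel. This splits off a dipole and exhausts a level set. Repeating this, we exhaust two level sets in the last step.

For a dipole with $x=|I|$ and $y=|Z|-x\ge x$, the sets $I$ and $Z\setminus I$ contribute
\[
\lambda^2\,\frac{y^2\psi_a(x)+x^2\psi_a(y)}{(x+y)^2}
\]
to the weighted sum of squares. Since $\psi_a(y)\le(y/x)^2\psi_a(x)$, this is between $\frac14$ and $2$ times the energy. By~\eqref{eq:split},
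\begin{equation}\label{eq:energy}
\tfrac14S(s)\lesssim W(s)\lesssim2S(s).
\end{equation}

\noindent\emph{Folding.}
Given a dipole, choose $I'\subseteq Z\setminus I$ with $|I'|=|I|=x$, and write
\begin{equation}\label{eq:fold}
\lambda\Big(\one_I-\frac x{|Z|}\one_Z\Big)=\frac\lambda2(\one_I-\one_{I'})+\frac\lambda2\Big(\one_{I\cup I'}-\frac{2x}{|Z|}\one_Z\Big).
\end{equation}
The last term is zero, or a dipole with the same cell, coefficient $\pm\lambda/2$, and smaller set of length $\min(2x,|Z|-2x)$. Its energy is at most $\frac14\lambda^2\psi_a(2x)\le\theta^2\lambda^2\psi_a(x)$.

Apply~\eqref{eq:fold} to all dipoles of a $d$-system $s=s^0$, and repeat. This gives $s^j=o^j+s^{j+1}$, where $o^j$ is a combination of Haar vectors and $s^{j+1}$ is again a $d$-system. With $S_j=S(s^j)$, we have
\begin{equation}\label{eq:decay}
S_j\le\theta^{2j}S_0,\qquad\|s^j\|_\infty\le2^{-j}\max|\lambda|,
\end{equation}
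where the maximum is over the dipoles of $s$. Suppose that $1\le d\le N/4$. One fold needs at most $3d+1\le N$ atoms per row, and the vectors $s^j$ and $o^j$ have size at most $2d+1\le3N/4$. So Lemma~\ref{lem:signs} gives
\begin{equation}\label{eq:recursion}
q(o^j)\asymp\tfrac12S_j,\qquad q(s^j)\asymp q(s^{j+1})+\tfrac12S_j,\qquad W(s^j)\asymp W(s^{j+1})+\tfrac12S_j .
\end{equation}

\noindent\emph{Grouping.}
Let $z=(t,s)\in V_\Pc$, where $\Pc$ has size $m$. Divide $[m]$ into $p=\lceil m/d\rceil$ groups of at most $d$ indices. Let $Y_{ai}$ be the union of the atoms of row $a$ in the $i$-th group. Put $z_0=t$, and for $i\in[p]$ let $z_i$ have rows $s_a\one_{Y_{ai}}-\int_{Y_{ai}}s_a$. Then $z=\sum_iz_i$. Each $z_i$ has size at most $d+1$, and a linear combination of two of them has size at most $2d+1$. The Cauchy--Schwarz inequality and~\eqref{eq:split}, applied to $w_a$ and $1/w_a$, give
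\[
\Big(\int|s_a|\Big)^2\sum_b\psi_a(K_{ab})\le\sum_b\psi_a(K_{ab})s_{ab}^2\;\sum_b\frac{K_{ab}}{w_a(K_{ab})}\;\sum_b\psi_a(K_{ab})\le N^{2\sigma}\sum_b\psi_a(K_{ab})s_{ab}^2 .
\]
This bounds the contribution of the subtracted constants. Hence
\begin{equation}\label{eq:group}
W_\Pc(z_i)\le(1+N^\sigma)^2\,W_\Pc(z).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:core} in case~(S)]
Let $d=\lfloor N/4\rfloor$.

\smallskip\noindent\emph{Step 1: $q(s)\asymp W(s)$ for every $d$-system.}
Let $\kappa=e^{C\eps}$ be the factor in~\eqref{eq:recursion}. We may assume $\kappa\le2^{1/4}$, and we have $\theta^2\le2^{-1/2}$. By~\eqref{eq:decay}, Lemma~\ref{lem:bounded} and~\eqref{eq:energy}, both $\kappa^jq(s^j)$ and $\kappa^jW(s^j)$ tend to zero. Iterating~\eqref{eq:recursion} shows that $q(s)$ and $W(s)$ lie between
\[
\tfrac12\sum_{j\ge0}\kappa^{-j-1}S_j\qquad\text{and}\qquad\tfrac12\sum_{j\ge0}\kappa^{j+1}S_j .
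\]
These bounds differ by at most $C\eps S_0$, and the first is at least $S_0/(2\kappa)$.

\smallskip\noindent\emph{Step 2: almost orthogonality.}
Let $s$ be a $d$-system. Let $\xi=(t,s')$ be a vector such that each $s'_a$ is constant on every cell of row $a$ and on the complement of their union. We claim that
\begin{equation}\label{eq:orth}
q(\xi+s)\asymp q(\xi)+q(s),\qquad W(\xi+s)\asymp W(\xi)+W(s).
\end{equation}
Let $c_j$ be the supremum of $|g_\Pc(\xi,s^j)|$ over the frames that contain both vectors. There is a frame $\Pc'$ of size at most $3d+1$ that contains $\xi$, $o^j$ and $s^{j+1}$. For all real $\alpha,\alpha'$, the two vectors $\alpha\xi+\alpha'(s^{j+1}\pm o^j)$ are equivalent to $\alpha\xi+\alpha's^j$ and have size at most $2d+1$. By Lemma~\ref{lem:law} and~\eqref{eq:polar},
\[
g_\Pc(\xi,s^j)=g_{\Pc'}(\xi,s^{j+1}\pm o^j)+O\Big(\eps\sqrt{q(\xi)q(s^j)}\Big).
\]
By Step~1 and~\eqref{eq:energy}, $q(s^j)$ and $S_j$ agree up to an absolute factor. Averaging over the two signs gives $c_j\le c_{j+1}+C\eps\theta^j\sqrt{q(\xi)q(s)}$. Moreover, $c_j\to0$ by the Cauchy--Schwarz inequality. So $c_0\le C\eps\sqrt{q(\xi)q(s)}$, which proves the first part of~\eqref{eq:orth}. The same argument with $W_\Pc$ and $W$ proves the second.

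\smallskip\noindent\emph{Step 3: $q(z)\asymp W(z)$ if $z$ has size at most $2d+1$.}
In each row, arrange the level sets into at most $d$ pairs and at most one single set. Averaging over each pair gives a vector $(t,s')$ of size at most $d+1$. The difference $s=z-(t,s')$ is a $d$-system whose cells are the unions of the pairs, and $s'$ is also a $d$-system. Applying~\eqref{eq:orth} twice gives $q(z)\asymp q(t)+q(s')+q(s)$, and likewise for $W$. Now use Step~1 and $q(t)\asymp H(t)=W(t)$.

\smallskip\noindent\emph{Step 4: arbitrary frames.}
Group $z\in V_\Pc$ as above. Since $N\le7d$, we have $p\le7$. By Step~3, $g_\Pc\asymp W_\Pc$ on the span of any two of the $z_i$. Equations~\eqref{eq:polar} and~\eqref{eq:group} give
\[
|g_\Pc(z)-W_\Pc(z)|\le C\eps\sum_{i,j=0}^p\sqrt{W_\Pc(z_i)W_\Pc(z_j)}\le C\eps\,W_\Pc(z).
\]
For small $\eps_0$, this implies $g_\Pc\asymp W_\Pc$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core} in case~(L)]
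Here a change of frame can cost more than a fold gains. We therefore perform many folds in one frame.

\smallskip\noindent\emph{Step 1: the upper bound.}
Let $J\ge2$ and $d=\lfloor(N-1)/(J+2)\rfloor$, and let $s$ be a $d$-system. Initially, each cell consists of two atoms. In each fold, we choose $I'$ as a union of existing atoms and a part of at most one further atom. This adds at most one atom per cell. So $s^0,\dots,s^J$ and $o^0,\dots,o^{J-1}$ lie in a common frame, with at most $(J+2)d+1\le N$ atoms per row. The triangle inequality in this frame, together with~\eqref{eq:decay} and~\eqref{eq:recursion}, gives
\[
\sqrt{q(s^0)}\le\kappa\Big(\sqrt{S_0}+\sqrt{q(s^J)}\Big),
\]
where $\kappa=e^{C\eps}$ does not depend on $J$.

Choose the least $J\ge2$ with $\kappa\theta^J\le\frac12$. Then $J\le C\eps\le C\log N$, so $d\ge1$ for large $N_\delta$. We repeat the argument with $s^J$, starting again from two atoms per cell. After $n$ repetitions,
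\[
\sqrt{q(s)}\le2\kappa\sqrt{S_0}+\kappa^n\sqrt{q(s^{nJ})}.
\]
The last term tends to zero by Lemma~\ref{lem:bounded} and~\eqref{eq:decay}, because $\kappa2^{-J}\le\frac12$. By~\eqref{eq:energy}, $q(s)\lesssim W(s)$.

For an arbitrary $z\in V_\Pc$, we use grouping, with $p\le CJ\le C\eps$. The vectors $z_1,\dots,z_p$ are $d$-systems, and $g_\Pc(z_0)\asymp H(t)$. The triangle inequality and~\eqref{eq:group} give $g_\Pc(z)\lesssim W_\Pc(z)$.

\smallskip\noindent\emph{Step 2: the lower bound.}
Let $\Pc$ have size $m\le(1-\delta)N$, let $z=(t,s)\in V_\Pc$, and write $s$ as an $(m-1)$-system. In each row, select the $d'=\lfloor\delta N/4\rfloor$ dipoles of largest energy, or all of them if there are fewer. They carry at least the fraction $d'/N\ge\delta/8$ of $S(s)$. Apply~\eqref{eq:fold} once to the selected dipoles. Each set $I$ or $I'$ lies in a level set of $s_a$. Cutting these sets out of the level sets therefore leaves at most $m+2d'\le(1-\delta/2)N$ atoms per row. So Lemma~\ref{lem:signs} applies, with $\xi$ equal to $z$ minus the resulting Haar terms. With~\eqref{eq:energy}, it gives
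\[
W_\Pc(s)\lesssim S(s)\lesssim q(z)\le g_\Pc(z).
\]
By Step~1, also $g_\Pc(s)\lesssim g_\Pc(z)$. Hence $H(t)\lesssim g_\Pc(t)\le2g_\Pc(z)+2g_\Pc(s)\lesssim g_\Pc(z)$. Adding the two estimates gives $W_\Pc(z)\lesssim g_\Pc(z)$.
\end{proof}

\subsection{Proof of the Stability Characterization}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We now indicate the row sums $r\in\R_+^k$ by a superscript. By Proposition~\ref{prop:core},
\begin{equation}\label{eq:fixed}
g_M(u)\asymp H^r(t)+\sum_{a,b}w_a^r(K_{ab})\frac{v_{ab}^2}{K_{ab}}
\end{equation}
for the required range of $m$. For part~(ii) with $\eps\le\eps_0$, we use case~(S) and then replace the weights by the second weights of Lemma~\ref{lem:weight}. By~\eqref{eq:w}, this costs a factor $e^{C_\delta\eps}$. Thus the weights have the required slopes. It remains to compare different $r$ with the same mass distribution $\mu$.

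Choose $r^0\in\R_+^{k_0}$ with distribution $\mu$ and $k_0$ minimal. Every $r\in\R_+^k$ with distribution $\mu$ is a homogeneous copy of $r^0$; that is, $r_a=r^0_{\pi(a)}$ for a map $\pi$ with fibres of size $k/k_0$.

\smallskip\noindent\emph{Step 1: the weights.}
Copying the rows sends a Haar vector in row $c$ to a sum of Haar vectors in the rows $a\in\pi^{-1}(c)$. By Lemma~\ref{lem:signs}, $h_c^{r^0}\asymp\sum_{a\in\pi^{-1}(c)}h_a^r$. Since row permutations are isometries, $h_a^r=h_{a'}^r$ whenever $r_a=r_{a'}$. So $kh_a^r\asymp k_0h_c^{r^0}$ whenever $r_a=r_c^0$. For each $\rho\in\supp\mu$, choose $c$ with $r^0_c=\rho$ and put $w_{\mu,\rho}=k_0w_c^{r^0}$. By~\eqref{eq:w}, $w_a^r\asymp w_{\mu,r_a}/k$. This proves (i) and (ii) for the polytopes.

\smallskip\noindent\emph{Step 2: the row sums.}
The form $H^r$ is invariant under the permutations of rows with equal sums. Therefore,
\[
H^r(t)=\bar H^r(\bar t\,)+\frac1k\sum_aB^r(r_a)(t^\circ_a)^2 .
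\]
Here $\bar H^r$ is a positive definite form on the functions on $\supp\mu$, and $B^r(\rho)>0$ is defined when $\rho$ occurs at least twice in $r$. The other terms vanish. If $r'$ is a homogeneous copy of $r$, then approximate invariance gives $\bar H^{r'}\asymp\bar H^r$, and $B^{r'}\asymp B^r$ wherever the latter is defined.

Let $r^1$ consist of two copies of $r^0$. Doubling $r$ produces a homogeneous copy of both $r$ and $r^1$. Hence $\bar H^r\asymp\bar H^{r^1}$ and $B^r\asymp B^{r^1}$. Put $B_\mu=B^{r^1}$, and define the symmetric function $A_\mu$ by
\[
\iint A_\mu(\rho,\rho')\tau(\rho)\tau(\rho')\,d\mu(\rho)\,d\mu(\rho')=\bar H^{r^1}(\tau)-\int B_\mu\tau^2\,d\mu .
\]
These data satisfy the positivity conditions, and $H^r(t)$ is within a factor $e^{C\eps}$ of the first two terms of~\eqref{eq:G}. Together with~\eqref{eq:fixed} and Step~1, this proves (i) and (ii) for the cones.

\smallskip\noindent\emph{Step 3: the converse.}
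A homogeneous conditional embedding first splits the entries of each row, and then copies all rows equally often. Copying preserves~\eqref{eq:G}. Splitting preserves $r$, $t$ and the quotients $s_{ab}=v_{ab}/K_{ab}$. By~\eqref{eq:split}, it changes each term $K_{ab}w_{\mu,r_a}(K_{ab})s_{ab}^2$ by a factor between $N^{-\sigma}$ and $N^\sigma$. So $G$ is $(\sigma\log N)$-invariant, and (iii) follows.
\end{proof}

\end{document}
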